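# Sharp limits on the number of treatment arms for root-n and efficient inference in the constrained single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the constrained single-index model, a randomized treatment interacts with covariates through one linear index and an unknown link function for each arm, and the main effect is unspecified. Park *et al.* (2021) obtained root-$n$ asymptotic normality for the index with a fixed number $L$ of arms. We let $L$ and the known randomization probabilities vary with $n$, and show that the problem is governed by $N$, the expected number of patients who are not alone in their arm. We assume a fixed number of bounded covariates, bounded conditional second moments, links with bounded equicontinuous derivatives, and a quantitative identification condition. The main effect and the covariate distribution need not be smooth. We construct an estimator with mean squared error $O(1/N)$. Under mild further conditions, one update gives an asymptotically normal estimator with valid standard errors whenever $N\to\infty$. Another update, which uses known bounds and a compactness condition on the nuisance functions, attains the semiparametric information bound whenever $N/n\to1$. The rate and the condition $N/n\to1$ are sharp in the minimax sense, provided that no arm receives nearly all patients. Under equal allocation, uniform consistency, root-$n$ inference and efficiency are therefore possible exactly when $L=o(n^2)$, $L=O(n)$ and $L=o(n)$, respectively.

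**KEYWORDS**
incidental parameters, many treatments, minimax rate, semiparametric efficiency, single-index model, treatment effect modifier

## 1 | INTRODUCTION

A basic task in precision medicine is to find the baseline characteristics that determine how patients respond to different treatments. When treatments are combinations of drugs, doses and modes of delivery, a trial may have many arms and few patients in each. In this paper, we determine how many arms a trial can have while still supporting inference on a composite treatment effect modifier.

Tian *et al.* (2014) showed that randomization allows a linear interaction to be estimated without modeling the main effect, and Song *et al.* (2017) treated a monotone single-index interaction for two arms. Park *et al.* (2021) allowed $L$ arms with separate unknown links. They established consistency and root-$n$ asymptotic normality for fixed $L$, assuming four continuous derivatives of the links, the main effect and the covariate density. Liang and Yu (2022) derived the efficient score for index models of treatment contrasts. Their asymptotic theory also fixes the number of arms and assumes a smooth covariate density. For the ordinary single-index model, Kuchibhotla and Patra (2020) obtained efficiency under homoscedasticity with two derivatives of the link.

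When $L$ grows, the links become infinite-dimensional incidental parameters in the sense of Neyman and Scott (1948). Chen *et al.* (2013) derived limit distributions for a common index with group-specific links in panel data, but required the size of each group to diverge. Small groups have been studied in multi-task learning. Duchi *et al.* (2022) showed that, under general noise, a subspace shared by linear models can be recovered from two observations per group but not from one. Niu *et al.* (2024) obtained a rate of the form $n^{-1/2}+L^{1/2}/n$, up to logarithmic and dimension factors, for linear models and for some nonlinear models with Gaussian covariates; see also Cai *et al.* (2026). Those results are error bounds, for models without an unspecified main effect. Kramer *et al.* (2026) study many treatments with the mean potential outcomes as the target.

Our contribution is to extend the main theorem of Park *et al.* (2021), using new estimators, to the full range of $L$ in which it can hold. Under the assumptions of Section 3.3, root-$n$ normal inference remains possible with a bounded average number of patients per arm (Theorem 2). We also find the minimax rate for general allocations, and the exact condition on the allocation under which the information bound is uniformly attainable (Theorems 1, 3 and 4). The lower bounds assume that no arm receives nearly all patients. Even for fixed $L$, we need only one continuous derivative of the links and no smoothness of the main effect or the covariate distribution.

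## 2 | CONSTRAINED SINGLE-INDEX MODELS WITH MANY ARMS

We observe $n\ge4$ independent copies of $(X,T,Y)$, where $X\in\mathbb R^p$ and $p\ge2$ is fixed. The treatment $T\in\{1,\dots,L\}$ is independent of $X$, and the probabilities $\pi_t=P(T=t)>0$ are known. The model is

$$y(x,t):=E[Y\mid X=x,T=t]=\mu(x)+f_t(\alpha_0^\top x),\qquad \sum_{t=1}^L\pi_tf_t\equiv0,\tag{1}$$

with $\alpha_0\in\Theta=\{\alpha:\|\alpha\|=1,\ \alpha_1>0\}$. Write $U=\alpha_0^\top X$, $\epsilon=Y-y(X,T)$ and $\sigma^2(X,T)=E[\epsilon^2\mid X,T]$.

Following Park *et al.* (2021), we parameterize $\Theta$ by $\alpha(\phi)=(1,\phi^\top)^\top/(1+\|\phi\|^2)^{1/2}$, $\phi\in\mathbb R^{p-1}$, with Jacobian $J(\phi)$. Let $\alpha_0=\alpha(\phi_0)$ and $Z=J(\phi_0)^\top X$. We also fix a known set $\Theta_0\subseteq\Theta$ of candidate indices. One may take $\Theta_0=\Theta$ for continuous covariates, whereas discrete covariates generally require a smaller set for identification.

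A patient in arm $t$ shares that arm with another patient with probability $q_t=1-(1-\pi_t)^{n-1}$. Define

$$\nu=\sum_t\pi_tq_t,\qquad N=n\nu,\qquad w_t=\pi_tq_t/\nu.\tag{2}$$

Thus $N$ is the expected number of patients who are not alone in their arm, and $w_t$ is the share of arm $t$ among them. Under equal allocation, $w_t=1/L$ and $N\asymp\min(n,n^2/L)$.

## 3 | ESTIMATION

### 3.1 | A criterion for fitting the model

Since a small arm does not permit estimation of its link, we eliminate the links instead of fitting them. Take two disjoint subsamples $\mathcal I_1,\mathcal I_2$ of size $m=\lfloor n/2\rfloor$, and let $\mathcal D$ denote the data in $\mathcal I_1$. Let

$$\psi(x)=\big(x^k/\sqrt{k!}\big)_{k\in\mathbb N_0^p}\in\mathcal H=\ell^2$$

be the vector of normalized monomials. Since $\langle\psi(x),\psi(x')\rangle=e^{x^\top x'}$, all calculations with $\psi$ reduce to finite matrices.

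Put $\chi_j=Y_j\psi(X_j)$, with mean $\bar\chi$ over $\mathcal I_1$. Define arm scores and modified responses by

$$s_t=\frac{q_t}{m\pi_t}\sum_{j\in\mathcal I_1:\,T_j=t}(\chi_j-\bar\chi),\qquad W_i=\nu^{-1}(s_{T_i}-\bar s)Y_i\quad(i\in\mathcal I_2),\tag{3}$$

where $\bar s=\sum_t\pi_ts_t$. An arm not represented in $\mathcal I_1$ has $s_t=0$. Let

$$\rho=\Big\lceil\Big(1+\nu^{-1}\sum_t\pi_t\|s_t\|^2\Big)^{1/2}\Big\rceil,\qquad r=\rho N^{-1/2}.$$

**Proposition 1.** *Suppose $\|X\|\le1$ and $E[Y^2\mid X,T]\le B$, and let $H(u)=\nu^{-1}\sum_t\pi_tf_t(u)s_t$. For $i\in\mathcal I_2$,*

$$E[W_i\mid X_i,\mathcal D]=H(U_i),\qquad E[\|W_i\|^2\mid X_i,\mathcal D]\le B\rho^2/\nu.$$

The proof is in Section A.1 of the Supporting Information. The modified responses therefore follow a single-index model with one vector-valued link and no main effect.

To remove this last link, sort $\mathcal I_2$ by $a^\top X_i$ for a candidate $a\in\Theta$, breaking ties by patient label. Cut the list into consecutive blocks of size $b=\lceil m^{1/3}\rceil$, adding any remainder to the last block. The blocks ignore treatment assignment. Let $\mathcal C_a$ subtract block means from a sequence indexed by $\mathcal I_2$. For a function $h$, we write $\mathcal C_ah$ for its action on $\{h(X_i)\}$. Define

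$$M(a)=\frac1m\sum_{i\in\mathcal I_2}(\mathcal C_a\psi)_i\otimes W_i\in\mathcal H\otimes\mathcal H,\tag{4}$$

and let $M^\circ(a)$ be the same statistic with $W_i^\circ=W_i1(\|W_i\|\le nr)$ in place of $W_i$. For each possible value of $r$, fix a maximal $r$-separated subset $\Theta_r$ of $\Theta_0$. The initial estimator is

$$\tilde\alpha=\alpha(\tilde\phi)=\operatorname*{argmin}_{a\in\Theta_r}\|M^\circ(a)\|.\tag{5}$$

**Remark 1.** *The ingredients have precedents. Centering across arms is the device of Tian* et al. *(2014) and Park* et al. *(2021). Independent replicates within groups are used by Duchi* et al. *(2022) and Niu* et al. *(2024), and in the split-sample instruments of Angrist and Krueger (1995). Centering in short blocks is related to fine slicing (Hsing and Carroll, 1992) and differencing (Yatchew, 1997). Exponential test functions go back to Bierens (1990).*

### 3.2 | A one-step estimator of the index

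Let $e_k$ be the coordinate vectors of $\mathbb R^{p-1}$. Define a linear map $\hat\Gamma:\mathbb R^{p-1}\to\mathcal H\otimes\mathcal H$ by

$$\hat\Gamma e_k=N^{1/4}\big\{M(\tilde\alpha)-M\big(\alpha(\tilde\phi+N^{-1/4}e_k)\big)\big\}.$$

With $+$ denoting the Moore–Penrose inverse, put $\hat\zeta_i=\hat\Gamma^+\{(\mathcal C_{\tilde\alpha}\psi)_i\otimes(\mathcal C_{\tilde\alpha}W)_i\}$. The updated estimator and its estimated covariance are

$$\hat\phi=\tilde\phi+\frac1m\sum_{i\in\mathcal I_2}\hat\zeta_i,\qquad \hat\Omega=\frac1{m^2}\sum_{i\in\mathcal I_2}\hat\zeta_i\hat\zeta_i^\top.\tag{6}$$

Both (5) and (6) use only the data, the $\pi_t$ and $\Theta_0$.

### 3.3 | Consistency and asymptotic normality of the estimator

Fix $B\ge1$, $\kappa>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$. Let $\mathcal F$ be the set of $f\in C^1[-1,1]$ with $|f|\le B$, $|\dot f|\le B$ and $|\dot f(u)-\dot f(v)|\le\omega(|u-v|)$. In asymptotic statements, $L$, $\pi$, $\alpha_0$, $\mu$, the links and the error distributions may all depend on $n$.

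**Assumption 1.** *Almost surely, $\|X\|\le1$ and $E[Y^2\mid X,T]\le B$. The first coordinate of $\alpha_0$ is at least $1/B$, and $\Theta_0$ contains all points of $\Theta$ within $1/B$ of $\alpha_0$.*

**Assumption 2.** *Every $f_t$ belongs to $\mathcal F$.*

**Assumption 3.** *Let $K(x,x')=\sum_tw_tf_t(\alpha_0^\top x)f_t(\alpha_0^\top x')$, and let $X'$ be an independent copy of $X$. Then*

$$E\operatorname{var}\{K(X,X')\mid a^\top X,X'\}\ge\kappa\|a-\alpha_0\|^2\qquad(a\in\Theta_0).$$

**Assumption 4.** *The law $P_X$ does not depend on $n$, and the first covariate has a conditional density given the others. Moreover, $\sigma^2\ge1/B$, and $\tau(l):=\sup_{n,t}E[Y^21(|Y|>l)\mid T=t]\to0$ as $l\to\infty$.*

The condition on $\tau$ is automatic if the law of $(X,T,Y)$ does not change with $n$. Assumption 3 is the identification condition. For covariate densities such as those in Park *et al.* (2021), it requires only that an interaction be present on average, as part (a) below shows. Part (b) accommodates discrete covariates.

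**Proposition 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) Let $X$ have a density that is positive on a connected open set of probability one, and let $\sum_tw_t\operatorname{var}f_t(U)\ge\kappa_0>0$. Then Assumption 3 holds with $\Theta_0=\Theta$ and with $\kappa$ depending only on $(P_X,B,\omega,\kappa_0)$.*

*(b) Let the law of $(X,T,Y)$ be fixed, let the first covariate have a conditional density given the others, and let $\Theta_0$ be compact. Suppose that $E[\dot f_T(U)^2\operatorname{var}(Z\mid U)]$ is nonsingular, and that $\alpha_0$ is the only $a\in\Theta_0$ for which all $f_t(U)$ are almost surely functions of $a^\top X$. Then Assumption 3 holds with $\kappa$ independent of $n$.*

Our first result is a finite-sample bound.

**Theorem 1.** *Under Assumptions 1–3, for every $n\ge4$, every $L$ and every allocation $\pi$,*

$$E\|\tilde\alpha-\alpha_0\|^2\le C/N,$$

*where $C$ depends only on $(p,B,\omega,\kappa)$.*

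Normal inference requires no condition on the individual arm sizes.

**Theorem 2.** *Under Assumptions 1–4, if $N\to\infty$, then $N\hat\Omega$ and its inverse are $O_P(1)$, and*

$$\hat\Omega^{-1/2}(\hat\phi-\phi_0)\to\mathcal N(0,\mathrm{Id}_{p-1})\quad\text{in distribution}.$$

The proofs of Proposition 2 and Theorems 1 and 2 are in Sections A.2–A.4. Inference on $\alpha_0$ follows from $\alpha(\hat\phi)-\alpha_0=J(\phi_0)(\hat\phi-\phi_0)+o_P(N^{-1/2})$.

### 3.4 | Efficiency augmentation

Let $Q$ be the orthogonal projection in $L^2(P_X\otimes\pi)$ given by

$$Qh=h-E[h\mid X]-E[h\mid U,T]+E[h\mid U].$$

Its null space consists of sums of a function of $X$ and a function of $(U,T)$, which are the nuisance directions in (1). Put $g(X,T)=\dot f_T(U)Z$. Under Assumptions 1 and 4, the equations

$$QA^*=A^*,\qquad Q(\sigma^2A^*)=Qg\tag{7}$$

have a unique solution $A^*(x,t)\in\mathbb R^{p-1}$. Define $I_0=E[A^*g^\top]=E[\sigma^2A^*A^{*\top}]$.

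Here $\sigma^2A^*$ is the residual of $g$ after $\sigma^{-2}$-weighted projection on the nuisance directions. Hence $A^*\epsilon$ is the efficient score and $I_0$ is the semiparametric information of the $L$-arm model (Chamberlain, 1992; Liang and Yu, 2022).

We estimate the nuisance functions from $\mathcal I_1$, now treating $B$ and $\omega$ as known.

1. Partition $\mathbb R^p$ into cubes of side $(1+n\pi_t)^{-1/(2p)}$. Let $\hat y(\cdot,t)$ be the cellwise mean of $Y$ in arm $t$, clipped to $[-B,B]$. Let $\hat\sigma^2(\cdot,t)$ be the cellwise mean of $Y^2$ minus $\hat y^2$, clipped to $[1/B,B]$. Empty means are zero.
2. Let $\hat f_t$ be a measurable minimizer over $f\in\mathcal F$ of $\sum_{j\in\mathcal I_1}[\{1(T_j=t)/\pi_t-1\}Y_j-f(\tilde\alpha^\top X_j)]^2$. Put $\hat g(x,t)=\dot{\hat f}_t(\tilde\alpha^\top x)J(\tilde\phi)^\top x$.

Identify a function $h(x,t)$ with the array $h_{it}=h(X_i,t)$, for $i\in\mathcal I_2$ and all $t$. Give arrays the inner product $\langle h,h'\rangle_m=m^{-1}\sum_{i,t}\pi_th_{it}h'_{it}$. Let $\hat Q$ be the orthogonal projection that applies $\mathcal C_{\tilde\alpha}$ to each column and subtracts from each row its $\pi$-weighted mean. Let $\hat A$ solve (7) with $(\hat Q,\hat\sigma^2,\hat g)$ in place of $(Q,\sigma^2,g)$, and put $\tilde y=\hat y-\hat Q\hat y$. Form

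$$\tilde\phi+\langle\hat A,\hat g^\top\rangle_m^+S,\qquad S=\frac1m\sum_{i\in\mathcal I_2}\hat A_{iT_i}(Y_i-\tilde y_{iT_i}).\tag{8}$$

As in Schick (1986), repeat this with the two subsamples exchanged, keeping $\tilde\alpha$, and let $\hat\phi_{\rm eff}$ be the average of the two results.

**Assumption 5.** *For all $n$ and $t$, the functions $\mu$ and $\sigma^2(\cdot,t)$ lie in one compact subset of $L^2(P_X)$.*

This set need not be known, and the assumption is automatic for a fixed law.

**Theorem 3.** *Under Assumptions 1–5, if $N/n\to1$, then the eigenvalues of $I_0$ are eventually bounded away from zero and infinity, and*

$$\hat\phi_{\rm eff}-\phi_0=I_0^{-1}\frac1n\sum_{i=1}^nA^*(X_i,T_i)\epsilon_i+o_P(n^{-1/2}).$$

*Moreover, $(nI_0)^{1/2}(\hat\phi_{\rm eff}-\phi_0)\to\mathcal N(0,\mathrm{Id}_{p-1})$ in distribution.*

The proof is in Section A.5. The arm sizes may diverge arbitrarily slowly, because no nuisance estimator needs a convergence rate.

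**Remark 2.** *For constant $\sigma$, $I_0=\sigma^{-2}E[\dot f_T(U)^2\operatorname{var}(Z\mid U)]$. If also $\mu=0$, the covariance displayed in Theorem 2 of Park* et al. *(2021) becomes $\sigma^2E[\dot f_T(U)^2ZZ^\top]^{-1}$ in the coordinates $\phi$. That is the bound for known links. It equals $I_0^{-1}$ when $E[Z\mid U]=0$. Otherwise it can be smaller than $I_0^{-1}$, and then no regular estimator attains it. We therefore use $I_0$ as the benchmark.*

## 4 | LOWER BOUNDS

Fix $\gamma\in(0,1/3]$ and allocations with $\max_t\pi_t\le1-\gamma$. Let $\mathcal P_n$ consist of the laws in model (1) with the given allocation such that:

- $X$ is uniform on the unit ball, and $\epsilon$ is standard normal and independent of $(X,T)$;
- $\mu$ is 1-Lipschitz and bounded by 1;
- Assumptions 1–3 hold with $\Theta_0=\Theta$, $B=5$, $\omega(u)=2u$ and a sufficiently small $\kappa=\kappa(p,\gamma)>0$.

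Every sequence of laws from these classes satisfies Assumptions 1–5.

**Theorem 4.** *(a) There is $c=c(p,\gamma)>0$ such that, for all $n\ge4$ and every estimator $\check\alpha$,*

$$\sup_{P\in\mathcal P_n}P\big\{\|\check\alpha-\alpha_0\|\ge c\min(1,N^{-1/2})\big\}\ge1/5.$$

*(b) If $N/n\not\to1$, no estimator $\check\phi$ satisfies $(nI_0)^{1/2}(\check\phi-\phi_0)\to\mathcal N(0,\mathrm{Id}_{p-1})$ along every sequence $P_n\in\mathcal P_n$.*

**Corollary 1.** *Under equal allocation to $L\ge2$ arms, the minimax root mean squared error for $\alpha_0$ over $\mathcal P_n$ is of order*

$$\min\{1,\ n^{-1/2}+L^{1/2}/n\}.$$

*Uniformly over $\mathcal P_n$, consistency is possible if and only if $L=o(n^2)$. Root-$n$ estimation with a studentized normal limit is possible if and only if $L=O(n)$. The information bound is attainable if and only if $L=o(n)$.*

The proofs are in Section A.6.

## 5 | DISCUSSION

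Randomization is used twice. It removes the main effect, as in earlier work. It also gives all arms the same covariate distribution, so that patients from different arms can be placed in the same block. This is why the bias from the unknown links depends on $n$ and not on the arm sizes. The results do not cover observational studies.

Several limitations remain. The dimension $p$ is fixed, and the cost of the search in (5) is exponential in $p$. The theorems concern the estimators defined here and not the spline estimator of Park *et al.* (2021), and we have not studied their numerical performance. Finally, when $L$ is proportional to $n$ under equal allocation, we obtain root-$n$ inference and show that the covariance $I_0^{-1}$ is not uniformly attainable, but we do not identify the best attainable covariance.

## SUPPORTING INFORMATION

In Sections A.1–A.5, $C$ and $c$ denote positive constants depending only on $(p,B,\omega,\kappa)$. Sums over $i$ run over $\mathcal I_2$. We write

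$$\Pi_ah=E[h(X)\mid a^\top X],\qquad \beta_t=E[f_t(U)\psi(X)],\qquad H_0(u)=\sum_tw_tf_t(u)\beta_t.$$

### A.1 | Proof of Proposition 1 and three lemmas

*Proof of Proposition 1.* The conditional mean is $\nu^{-1}\sum_t\pi_t(s_t-\bar s)\{\mu(X_i)+f_t(U_i)\}$. This equals $H(U_i)$ because $\sum_t\pi_t(s_t-\bar s)=0$ and $\sum_t\pi_tf_t=0$. The conditional second moment is at most $B\nu^{-2}\sum_t\pi_t\|s_t-\bar s\|^2\le B\rho^2/\nu$. ∎

**Lemma 1.** *Suppose $\|X\|\le1$. Functions may take values in a separable Hilbert space.*

*(i) If $\ell$ is Lipschitz on $[-1,1]$, then $m^{-1}\sum_i\|\{\mathcal C_a\ell(a^\top X)\}_i\|\le4\operatorname{Lip}(\ell)\,b/m$.*

*(ii) Let $P_X$ be fixed, and let the first covariate have a conditional density given the others. If unit vectors $a_n$ converge to $a_*$ with $a_{*1}\ne0$, then for each $h\in L^2(P_X)$,*

$$\Pi_{a_n}h\to\Pi_{a_*}h\ \text{ in }L^2,\qquad E\,\frac1m\sum_i\|(\mathcal C_{a_n}h)_i-(h-\Pi_{a_*}h)(X_i)\|^2\to0.$$

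*Proof.* Each block has fewer than $2b$ members, and the ranges of $a^\top X_i$ within the blocks have total length at most 2. This gives (i).

All the operators in (ii) are linear contractions. By approximation, it suffices to treat two kinds of real-valued functions: $h=\ell(a_*^\top X)$ with $\ell$ Lipschitz, and bounded $h$ with $\Pi_{a_*}h=0$. A function of the first kind is uniformly within $o(1)$ of $\ell(a_n^\top X)$, which $\Pi_{a_n}$ fixes and to which (i) applies.

For the second kind, write $h(X)=\tilde h(a_*^\top X,X_{-1})$ with $\tilde h$ bounded, where $X_{-1}$ omits the first coordinate. Translations and dilations are continuous in $L^1(\mathbb R)$, so the law of $(a_n^\top X,X_{-1})$ converges in total variation to that of $(a_*^\top X,X_{-1})$. Consequently,

$$\sup_{|\ell|\le1}\big|E[\ell(a_n^\top X)\tilde h(a_n^\top X,X_{-1})]\big|\to0,$$

where the supremum is over measurable functions, since each expectation vanishes at $a_*$. Approximating $\tilde h$ by bounded continuous functions and using the total variation convergence again gives $E|\tilde h(a_n^\top X,X_{-1})-h(X)|\to0$. Thus $\Pi_{a_n}h\to0$ in $L^1$, and hence in $L^2$.

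Given all the $a_n^\top X_i$, the blocks are fixed and the variables $(h-\Pi_{a_n}h)(X_i)$ are independent and centered. The block means of $h$ therefore have expected average square at most $2\|\Pi_{a_n}h\|_2^2+2\|h\|_\infty^2/b\to0$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, $E\|s_t\|^2\le Cq_t$ and $E\rho^2\le C$. There is a constant $C_0$ such that, for each $\eta\in(0,1)$, the event*

$$\mathcal E_\eta=\Big\{\nu^{-1}\sum_t\pi_t\|s_t\|\le C_0,\ \ \sup_u\|\dot H(u)-\dot H_0(u)\|\le\eta\Big\}$$

*has probability at least $1-C_\eta/N$.*

*Proof.* Let $n_t$ count the patients of $\mathcal I_1$ in arm $t$. For $k=2,4$, binomial moments satisfy $En_t^k\le C\{m\pi_t+(m\pi_t)^k\}$. Since $q_t\le\min(1,3m\pi_t)$,

$$E\{q_tn_t/(m\pi_t)\}^k\le Cq_t\qquad(k=2,4).\tag{A.1}$$

Given the treatments, $\|\chi_j-\bar\chi\|$ has second moment at most $C$. The two moment bounds follow.

Put $\lambda_j=q_{T_j}/\nu$, so that $E\lambda_j=1$ and $E\lambda_j^2\le1/\nu$. With bars denoting averages over $\mathcal I_1$,

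$$\dot H(u)=\overline{\lambda\dot f_T(u)\chi}-\overline{\lambda\dot f_T(u)}\;\bar\chi,\qquad \nu^{-1}\sum_t\pi_t\|s_t\|\le\overline{\lambda\|\chi\|}+\bar\lambda\|\bar\chi\|.$$

Every average here has bounded expectation and variance at most $C/N$. Also, $E[\chi\mid T=t]=E\chi+\beta_t$, so replacing the averages in the first identity by their expectations gives $\dot H_0(u)$. Chebyshev's inequality now gives the first bound in $\mathcal E_\eta$, and gives the second with $\eta/2$ on any fixed finite grid. When the first bound holds, $\dot H-\dot H_0$ has modulus of continuity $C\omega$. A grid depending only on $\eta$ and the constants therefore suffices. ∎

For $a\in\Theta$, define

$$G(a)=\frac1m\sum_i(\mathcal C_a\psi)_i\otimes\{H_0(U_i)-H_0(a^\top X_i)\}.$$

This does not depend on $\mathcal D$, and $\|G(a)\|\le C\|a-\alpha_0\|$.

**Lemma 3.** *Under Assumptions 1–3, there is $c_0=c_0(p,B,\omega,\kappa)>0$ such that, for every $a\in\Theta_0$,*

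$$P\{\|G(a)\|<c_0\|a-\alpha_0\|\}\le2e^{-cm}.$$

*Proof.* Assume $\delta=\|a-\alpha_0\|>0$, and put $e=(\alpha_0-a)/\delta$. Define

$$\begin{aligned}D_a(x,x')&=\delta^{-1}\sum_tw_t\{f_t(\alpha_0^\top x)-f_t(a^\top x)\}f_t(\alpha_0^\top x')\\&=e^\top x\int_0^1\sum_tw_t\dot f_t(a^\top x+s\delta e^\top x)f_t(\alpha_0^\top x')\,ds.\end{aligned}\tag{A.2}$$

On the product of two unit balls, these functions are bounded by $B^2$ and have a modulus of continuity depending only on $(B,\omega)$. By the Arzelà–Ascoli and Stone–Weierstrass theorems, each is uniformly within $\kappa/(16B^2)$ of a member of one finite list of polynomials. That member can be written as $\langle h,\psi(x)\otimes\psi(x')\rangle$ with $\|h\|\le C$.

We have $H_0(U_i)-H_0(a^\top X_i)=\delta\int D_a(X_i,x')\psi(x')\,dP_X(x')$. The operator $\mathcal C_a$ is an orthogonal projection and at most doubles the supremum norm. Hence

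$$\delta^{-1}\langle h,G(a)\rangle\ge V_a-\kappa/8,\qquad V_a=\int\frac1m\sum_i\{\mathcal C_aD_a(\cdot,x')\}_i^2\,dP_X(x').$$

It remains to show that $V_a\ge\kappa/4$ with the stated probability.

Let $v(u)=\int\operatorname{var}\{D_a(X,x')\mid a^\top X=u\}\,dP_X(x')$. Since $\delta D_a-K$ is a function of $(a^\top x,x')$, Assumption 3 gives $Ev(a^\top X)\ge\kappa$. Conditionally on all the $a^\top X_i$, the $X_i$ are independent and the blocks are fixed, each of size at least 2. The conditional mean of $V_a$ is therefore at least $(2m)^{-1}\sum_iv(a^\top X_i)$. By Hoeffding's inequality, this is at least $3\kappa/8$ except with probability $e^{-cm}$.

With the blocks fixed, changing one $X_i$ changes $V_a$ by at most $C/m$. The bounded differences inequality, applied conditionally, completes the proof. ∎

### A.2 | Proof of Proposition 2

Suppose the conclusion fails. Then there is a sequence of admissible models and points $a\ne\alpha_0$ along which $E\operatorname{var}\{D_a(X,X')\mid a^\top X,X'\}\to0$. Let $k(u,u')=\sum_tw_tf_t(u)f_t(u')$. Along a subsequence, $\alpha_0\to\alpha_*\in\Theta$, $a\to a_*$ and $e\to e_*$, while $k\to k_*$ and $\partial_1k\to\partial_1k_*$ uniformly. By (A.2), $D_a$ converges uniformly.

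Lemma 1(ii) applies at $a_*$. In (a), any coordinate can serve as the first, and in (b), $a_*\in\Theta_0$. Put $U_*=\alpha_*^\top X$. For almost every value $u'$ of $U_*$, we obtain the following alternatives.

1. If $a_*\ne\alpha_*$, then $k_*(U_*,u')$ is almost surely a function of $a_*^\top X$.
2. If $a_*=\alpha_*$, then $e_*\perp\alpha_*$ and $\partial_1k_*(U_*,u')\operatorname{var}(e_*^\top X\mid U_*)=0$ almost surely.

(a) In the first case $a_*\ne-\alpha_*$, because $a_{*1}\ge0$ and $\alpha_{*1}>0$. Take a distributional derivative in a direction orthogonal to $a_*$ but not to $\alpha_*$. This gives $\partial_1k_*(\alpha_*^\top x,u')=0$ on the open set. In the second case the conditional variance is positive almost surely, and the same conclusion follows. By connectedness, continuity and symmetry, $k_*$ is constant on the square of the support of $U_*$. This contradicts

$$Ek(U,U)-Ek(U,\alpha_0^\top X')=\sum_tw_t\operatorname{var}f_t(U)\ge\kappa_0.$$

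(b) Here $\alpha_*=\alpha_0$, and we may assume that $w_t\to w_t^*\ge\pi_t^2>0$. In the first case, put $h_t=f_t(U)-\Pi_{a_*}f_t(U)$. Projecting in both arguments gives $\sum_tw_t^*h_t\otimes h_t=0$. Each summand is a nonnegative operator, so every $h_t=0$, contrary to the identification hypothesis.

In the second case, the identity extends by continuity to all $u'$ in the support of $U$. This support has no isolated points, so we can differentiate at $u'=U$ to get $\sum_tw_t^*\dot f_t(U)^2\operatorname{var}(e_*^\top X\mid U)=0$. Since $e_*$ is a nonzero vector in the range of $J(\phi_0)$, this contradicts nonsingularity. ∎

### A.3 | Proof of Theorem 1

We use the following Bernstein inequality, a consequence of Theorem 3.4 of Pinelis (1994). If independent centered vectors in a separable Hilbert space have norms at most $d$ and second moments summing to at most $v$, then their sum has norm at least $x$ with probability at most $2\exp\{-x^2/(2v+2dx/3)\}$.

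Define

$$R(a)=\frac1m\sum_i(\mathcal C_a\psi)_i\otimes\{W_i^\circ-E[W_i^\circ\mid X_i,\mathcal D]\}.$$

Given $\mathcal D$ and the covariates, the inequality applies with $d=Cr$ and, by Proposition 1, $v=Cr^2$. Thus

$$P\{\|R(a)\|\ge xr\mid\mathcal D\}\le Ce^{-cx}\qquad(x>0).\tag{A.3}$$

Truncation changes the conditional mean of $W_i$ by at most $B\rho^2/(\nu nr)=Br$. On $\mathcal E_\eta$, the function $H$ is $BC_0$-Lipschitz, and

$$\|H(U_i)-H(a^\top X_i)-\{H_0(U_i)-H_0(a^\top X_i)\}\|\le\eta\|a-\alpha_0\|.\tag{A.4}$$

Moving $\mathcal C_a$ to the second factor and applying Lemma 1(i), we also have

$$\Big\|\frac1m\sum_i(\mathcal C_a\psi)_i\otimes H(a^\top X_i)\Big\|\le Cb/m\le Cn^{-2/3}.\tag{A.5}$$

Therefore, on $\mathcal E_\eta$,

$$\|M^\circ(a)-G(a)-R(a)\|\le C(\eta\|a-\alpha_0\|+r),$$

where $C$ does not depend on $\eta$. Fix $\eta$ with $C\eta\le c_0/2$.

Let $\mathcal E$ be the event that $\mathcal E_\eta$ holds and that $\|G(a)\|\ge c_0\|a-\alpha_0\|$ for all $a\in\Theta_r$. The grid is determined by $\mathcal D$ and has at most $Cn^{p/2}$ points. Lemmas 2 and 3 therefore give $P(\mathcal E^c)\le C/N$.

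Choose $a_0\in\Theta_r$ within $r$ of $\alpha_0$. On $\mathcal E$, the inequality $\|M^\circ(\tilde\alpha)\|\le\|M^\circ(a_0)\|$ yields

$$\tfrac12c_0\|\tilde\alpha-\alpha_0\|\le Cr+\|R(\tilde\alpha)\|+\|R(a_0)\|.$$

Suppose $jr<\|\tilde\alpha-\alpha_0\|\le(j+1)r$ for an integer $j$ larger than a suitable constant. Then some grid point $a$ within $(j+1)r$ of $\alpha_0$ has $\|R(a)\|\ge c_0jr/8$. There are at most $(2j+3)^p$ such grid points, so by (A.3) this has conditional probability at most $Cj^pe^{-cj}$. Summing over $j$ gives $E[\|\tilde\alpha-\alpha_0\|^21_{\mathcal E}\mid\mathcal D]\le Cr^2$. Hence

$$E\|\tilde\alpha-\alpha_0\|^2\le CE\rho^2/N+4P(\mathcal E^c)\le C/N.\qquad∎$$

### A.4 | Proof of Theorem 2

By passing to subsequences, we may assume that $\alpha_0\to\alpha_*\in\Theta$. By Theorem 1 and $E\rho^2\le C$, with probability arbitrarily close to one, $\tilde\alpha$ belongs to a nonrandom set of boundedly many points within $O(N^{-1/2})$ of $\alpha_0$. In proving an $o_P$ bound, we may therefore replace $\tilde\alpha$ by a nonrandom sequence $\alpha_0+O(N^{-1/2})$. This is Le Cam's discretization argument (van der Vaart, 1998, Section 5.7).

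*Step 1: expansion.* Put $\psi^\perp=\psi-\Pi_{\alpha_0}\psi$ and $\xi_i=W_i-H(U_i)$, and define

$$\Gamma v=E[\psi^\perp(X)\otimes\dot H_0(U)\,Z^\top v].$$

Let $a_n=\alpha(\phi_n)$ be nonrandom with $\delta_n=\|\phi_n-\phi_0\|\to0$. Lemma 1(ii), applied to both $a_n$ and $\alpha_0$, gives

$$\Delta_n:=\frac1m\sum_i\|(\mathcal C_{a_n}\psi)_i-\psi^\perp(X_i)\|^2=o_P(1).$$

Uniformly in $i$, we have $H_0(U_i)-H_0(a_n^\top X_i)=\dot H_0(U_i)Z_i^\top(\phi_0-\phi_n)+o(\delta_n)$. Chebyshev's inequality then gives

$$G(a_n)=\Gamma(\phi_0-\phi_n)+o_P(\delta_n).\tag{A.6}$$

Take $\phi_n=\phi_0-N^{-1/4}v_n$, where the unit vector $v_n$ minimizes $\|\Gamma v\|$. Comparing (A.6) with Lemma 3 shows that, for large $n$,

$$\|\Gamma v\|\ge c\|v\|\quad\text{for all }v.\tag{A.7}$$

Return to a general sequence $a_n$. Given $\mathcal D$ and the covariates, the average $m^{-1}\sum_i\{(\mathcal C_{a_n}\psi)_i-\psi^\perp(X_i)\}\otimes\xi_i$ has second moment at most $C\rho^2\Delta_n/N$. Combine this with (A.4)–(A.6), noting that $P(\mathcal E_\eta)\to1$ for every $\eta$. We obtain

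$$M(a_n)=\Gamma(\phi_0-\phi_n)+\frac1m\sum_i\psi^\perp(X_i)\otimes\xi_i+o_P(N^{-1/2}+\delta_n),$$

in which the average is $O_P(N^{-1/2})$. It follows that $\hat\Gamma=\Gamma+o_P(1)$ and

$$\hat\phi-\phi_0=\frac1m\sum_i\zeta_i+o_P(N^{-1/2}),\qquad \zeta_i=\Gamma^+\{\psi^\perp(X_i)\otimes\xi_i\}.\tag{A.8}$$

Given $\mathcal D$, the $\zeta_i$ are independent, identically distributed and centered.

*Step 2: the variance is of exact order $1/N$.* Let $\Sigma=\nu E[\zeta_i\zeta_i^\top\mid\mathcal D]$. Proposition 1 gives $\|\Sigma\|\le C\rho^2$. For a unit vector $v$, put

$$A_0(x,t)=\nu^{-1}v^\top\Gamma^+\{\psi^\perp(x)\otimes s_t\},\qquad A(x,t)=A_0(x,t)-\sum_{t'}\pi_{t'}A_0(x,t').$$

Norms and inner products in this step are those of $L^2(P_X\otimes\pi)$, with $\mathcal D$ fixed. The variable $v^\top\zeta_i$ is $A(X_i,T_i)Y_i$ minus a function of $X_i$. Thus $v^\top\Sigma v\ge\nu\|A\|^2/B$.

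Since $\sum_t\pi_t\dot f_t=0$, on $\mathcal E_\eta$ with $\eta$ small we have

$$\langle A,g^\top v\rangle=\langle A_0,g^\top v\rangle=v^\top\Gamma^+E[\psi^\perp(X)\otimes\dot H(U)Z^\top v\mid\mathcal D]\ge\tfrac12.$$

Hence $\|A\|\ge c$. As $|A-A_0|\le C$ on $\mathcal E_\eta$, it follows that $\|A_0\|\le C\|A\|$.

Let $\pi_{\rm obs}$ be the total probability of the arms represented in $\mathcal I_1$. The function $A_0$ vanishes on all other arms, so Cauchy–Schwarz gives $\frac12\le C\pi_{\rm obs}^{1/2}\|A_0\|$. Therefore $v^\top\Sigma v\ge c\nu/\pi_{\rm obs}$ for all unit $v$. Since $E\pi_{\rm obs}\le\nu$, we conclude that $\Sigma^{-1}=O_P(1)$.

*Step 3: the Lindeberg condition.* Write $s_t=s_t'+s_t''$, where the two parts are computed from $Y_j1(|Y_j|\le l)$ and $Y_j1(|Y_j|>l)$. By (A.1),

$$E\|s_t'\|^4\le Cl^4q_t,\qquad E\|s_t''\|^2\le C\tau(l)q_t.$$

For any vectors $s=s'+s''$, we have $\|s\|^21(\|s\|>x)\le4\|s''\|^2+16\|s'\|^4/x^2$. Applying this to $s_t-\bar s$ and using Jensen's inequality for the means gives

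$$\sum_t\pi_tE[\|s_t-\bar s\|^21(\|s_t-\bar s\|>x)]\le C\nu\{\tau(l)+l^4/x^2\}.$$

The event $\nu\|W_i\|>x^2$ requires $|Y_i|>x$ or $\|s_{T_i}-\bar s\|>x$. Taking $l=x^{1/4}$, we obtain

$$\nu E[\|W_i\|^21(\nu\|W_i\|>x^2)]\le C\{\tau(x)+\tau(x^{1/4})+1/x\},$$

which tends to zero as $x\to\infty$, uniformly in $n$.

On $\mathcal E_\eta$ we have $\nu\|\zeta_i\|\le C(\nu\|W_i\|+1)$. Since $m\nu\to\infty$, the array $(\nu/m)^{1/2}\zeta_i$ satisfies the conditional Lindeberg condition in probability. Together with Step 2, this gives

$$\Sigma^{-1/2}(\nu/m)^{1/2}\sum_i\zeta_i\to\mathcal N(0,\mathrm{Id}),\qquad \frac\nu m\sum_i\zeta_i\zeta_i^\top=\Sigma+o_P(1).\tag{A.9}$$

*Step 4: variance estimation.* The difference $(\mathcal C_{a_n}W)_i-\xi_i$ equals $\{\mathcal C_{a_n}H(U)\}_i$ minus the block mean of $\xi$. On $\mathcal E_\eta$, the first term has average square at most $C(\delta_n^2+b/m)$. The second has conditional expected average square at most $B\rho^2/(\nu b)$. In addition,

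$$\frac\nu m\sum_i\|(\mathcal C_{a_n}\psi)_i-\psi^\perp(X_i)\|^2\|\xi_i\|^2$$

has conditional mean at most $B\rho^2\Delta_n$. With $\hat\Gamma^+=\Gamma^++o_P(1)$, these bounds give $(\nu/m)\sum_i\|\hat\zeta_i-\zeta_i\|^2=o_P(1)$. Thus $m\nu\hat\Omega=\Sigma+o_P(1)$, and the theorem follows from (A.8) and (A.9). ∎

### A.5 | Proof of Theorem 3

As in Section A.4, assume that $\alpha_0\to\alpha_*$, and replace $\tilde\alpha$ by a nonrandom $a_n=\alpha(\phi_n)$ with $\phi_n-\phi_0=O(n^{-1/2})$. The nuisance estimates are then functions of $\mathcal D$.

*Step 1: the nuisance estimates are consistent.* We show that

$$\|\hat y-y\|_m+\|\hat\sigma^2-\sigma^2\|_m+\|\hat g-g\|_m=o_P(1).\tag{A.10}$$

Since $1-\nu=\sum_t\pi_t(1-\pi_t)^{n-1}\to0$, the arms with $n\pi_t\le x$ have total probability $o(1)$ for each fixed $x$. All the errors are bounded. It therefore suffices to show that they tend to zero in $L^1(P_X)$, in probability, along any sequence of arms with $n\pi_t\to\infty$.

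Consider the cellwise estimate of the conditional mean of $Y$ or $Y^2$, and its population counterpart, the cellwise $P_X$-average of that conditional mean. For $l\ge1$, replacing $Y$ by $Y1(|Y|\le l)$ changes each by at most $\tau(l)$ in expected $L^1$ norm. There are at most $C(n\pi_t)^{1/2}$ relevant cells, and the count $n_{\rm cell}$ in a cell satisfies $E(1+n_{\rm cell})^{-1}\le\{m\pi_tP_X(\text{cell})\}^{-1}$. After truncation, the expected squared $L^2$ distance between the two is therefore at most $Cl^4(n\pi_t)^{-1/2}$. Cellwise averaging converges to the identity uniformly on compact subsets of $L^2(P_X)$. Assumptions 2 and 5 now give the claim for $\hat y$ and $\hat\sigma^2$.

The pseudo-response defining $\hat f_t$ has conditional mean $f_t(U)$, absolute mean at most $C$, and second moment at most $C/\pi_t$. Using a finite uniform $\eta$-net of $\mathcal F$, the $f$-dependent part of the averaged criterion has expected maximal deviation from its mean at most $C\eta+C_\eta(n\pi_t)^{-1/2}$. Hence $\hat f_t-f_t\to0$ in probability in $L^2$ of the law of $\alpha_*^\top X$.

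This law has no atoms, so a $C^1$ function vanishing on its support has zero derivative there. As $\mathcal F$ is compact in $C^1$, a subsequence argument shows that $\dot{\hat f}_t-\dot f_t\to0$ in the same sense. Equicontinuity of the derivatives gives (A.10).

*Step 2: $\hat A$ approximates $A^*$.* Call a sequence of functions $h_n(x,t)$ *tame* if, for each $\eta>0$, it is eventually within $\eta$ in $L^2(P_X\otimes\pi)$ of a sum $\sum_{j\le k}c_{nj}(t)h^{(j)}(x)$. Here $k$ and the bounded functions $h^{(j)}$ are fixed, and the coefficients are uniformly bounded. By Assumptions 2 and 5, $y$, $\sigma^2$ and the coordinates of $g$ are tame.

On a product $c(t)h(x)$, the operators $Q$ and $\hat Q$ give $(c-\bar c)(h-\Pi_{\alpha_0}h)$ and $(c-\bar c)\mathcal C_{a_n}h$, where $\bar c=\sum_t\pi_tc(t)$. Both operators are contractions, and $E\|h\|_m^2=\|h\|^2$ for nonrandom $h$. Lemma 1(ii) therefore shows that $Q$ preserves tameness and that

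$$\|\hat Qh-Qh\|_m=o_P(1)\quad\text{for tame }h.\tag{A.11}$$

Multiplication by the bounded tame function $\sigma^2$ also preserves tameness. The series

$$A^*=B^{-1}\sum_{k\ge0}\{Q(1-\sigma^2/B)\}^kQg$$

converges geometrically with ratio at most $1-B^{-2}$, so $A^*$ is tame. In particular, $A^*$ can be approximated by bounded functions, and hence

$$\|hA^*\|_m=o_P(1)\quad\text{for uniformly bounded arrays with }\|h\|_m=o_P(1).\tag{A.12}$$

By (A.10)–(A.12) and (7),

$$\hat Q\{\hat\sigma^2(\hat A-\hat QA^*)\}=\hat Q(\hat g-\hat\sigma^2\hat QA^*)=\hat Q(g-\sigma^2A^*)+o_P(1)=o_P(1)$$

in the norm $\|\cdot\|_m$. On the range of $\hat Q$, the operator $\hat Q\hat\sigma^2$ is bounded below by $1/B$. Therefore $\|\hat A-A^*\|_m=o_P(1)$. Consequently, both $\langle\hat A,\hat g^\top\rangle_m$ and $\langle\hat A,g^\top\rangle_m$ equal $I_0+o_P(1)$.

From (7), $B^{-1}\|Qg^\top v\|^2\le v^\top I_0v\le B\|Qg^\top v\|^2$. Also,

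$$\Gamma v=\sum_tw_tE[\psi(X)(Qg^\top v)(X,t)]\otimes\beta_t,$$

so $\|\Gamma v\|\le C\nu^{-1}\|Qg^\top v\|$. The eigenvalue bounds follow from (A.7).

*Step 3: expansion of $S$.* Condition on $\mathcal D$ and the covariates in $\mathcal I_2$. The array $\hat A$ is orthogonal to $\tilde y$ and to $\mu$, so the conditional mean of $S$ is $\langle\hat A,f_t(U_i)\rangle_m$.

The equations defining $\hat A$ separate over blocks. Taking their inner product with $\hat A$ within one block shows that the $\pi$-weighted mean square of $\hat A$ in every block is at most $C$. Each column of $\hat A$ sums to zero within each block. The argument of Lemma 1(i) thus gives $\|\langle\hat A,f_t(a_n^\top X_i)\rangle_m\|\le Cb/m$. By a first-order expansion of the links, the conditional mean of $S$ is

$$\langle\hat A,g^\top\rangle_m(\phi_0-\phi_n)+o(n^{-1/2})=I_0(\phi_0-\phi_n)+o_P(n^{-1/2}).$$

Next, $\tilde y$ is uniformly bounded. Since $Qy=0$, (A.10) and (A.11) give $\|\tilde y-y\|_m=o_P(1)$. The conditional variance of $S-m^{-1}\sum_iA^*(X_i,T_i)\epsilon_i$ has trace at most

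$$Cm^{-1}\big\{\|\hat A-A^*\|_m^2+\|\hat A(y-\tilde y)\|_m^2\big\}=o_P(1/m),$$

by Step 2 and (A.12). Hence

$$S=I_0(\phi_0-\phi_n)+\frac1m\sum_iA^*(X_i,T_i)\epsilon_i+o_P(n^{-1/2}).$$

Substituting in (8) and averaging over the two subsamples proves the expansion.

Finally, $A^*$ can be approximated in $L^2$ by bounded functions, $\sigma^2\le B$, and $\epsilon^2$ is uniformly integrable. Thus $\|A^*\epsilon\|^2$ is uniformly integrable, and the Lindeberg theorem gives the normal limit. ∎

### A.6 | Proofs of Theorem 4 and Corollary 1

*A family of mixtures.* Take a set $\mathcal S$ of arms, and numbers $|d_t|\le1$ with $\sum_t\pi_td_t=0$. Consider

$$Y=d_T\,\alpha^\top X+1(T\in\mathcal S)\cos(\alpha^\top X+\theta_T)+\epsilon,\tag{A.13}$$

with $X$ and $\epsilon$ as in $\mathcal P_n$. Put $\bar c(u)=\sum_{t\in\mathcal S}\pi_t\cos(u+\theta_t)$. Then (A.13) has the form (1), with

$$\mu(x)=\bar c(\alpha^\top x),\qquad f_t(u)=d_tu+1(t\in\mathcal S)\cos(u+\theta_t)-\bar c(u).$$

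For $\alpha$ near $\alpha(0)$, all requirements of $\mathcal P_n$ other than Assumption 3 hold. By Proposition 2(a), that assumption holds as well if every $\operatorname{var}f_t(U)$ is bounded below by a positive constant depending only on $(p,\gamma)$.

One choice of $d_t$ guarantees this for all phases and all $\mathcal S$. Since $\max_t\pi_t\le1-\gamma$, there is a set $\mathcal G$ of arms with $\gamma\le\pi(\mathcal G)\le1-\gamma$. Put

$$d_t=1(t\in\mathcal G)-\pi(\mathcal G).\tag{A.14}$$

Then $|d_t|\ge\gamma$, and $U$ has positive $L^2$ distance from the span of $1$, $\cos U$ and $\sin U$. This gives the required variance bound.

Let $\mathbb P_\alpha$ be the law of the sample when the phases $\theta_t$ are independent and uniform on the circle. Given all covariates and treatments, different arms are independent. Put $h_i=(\alpha-\alpha')^\top X_i$.

If a patient is alone in an arm $t\in\mathcal S$, the cosine in (A.13) has a law that does not depend on $\alpha$. That patient contributes at most $d_t^2h_i^2/2$ to the Kullback–Leibler divergence, as does each patient in an arm outside $\mathcal S$. For the remaining arms, convexity of the divergence bounds the contribution per patient by $(d_t^2h_i^2+1-\cos h_i)/2$. Since $Eh_i^2=\|\alpha-\alpha'\|^2/(p+2)$,

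$$\mathrm{KL}(\mathbb P_\alpha,\mathbb P_{\alpha'})\le\frac{n\|\alpha-\alpha'\|^2}{2(p+2)}\Big\{\sum_t\pi_td_t^2+\frac12\sum_{t\in\mathcal S}\pi_tq_t\Big\}.\tag{A.15}$$

*Proof of (a).* If $\max_t\pi_t>1/100$, use (A.14) and $\mathcal S=\emptyset$. In this case $N\ge n/10^4$, because $q_t\ge\pi_t$.

Otherwise, take $d_t=0$ and let $\mathcal S$ contain all arms. By Markov's inequality, the sinusoid $\bar c$ has amplitude at most $1/2$ with probability at least $1-4\sum_t\pi_t^2\ge0.96$. On this event every $f_t$ has amplitude at least $1/2$, so the law belongs to $\mathcal P_n$.

In both cases, (A.15) is at most an absolute constant times $N\|\alpha-\alpha'\|^2$. Choose $\alpha=\alpha(0)$ and $\alpha'$ at distance $2c\min(1,N^{-1/2})$, with $c$ small enough that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under one of the two mixtures, any estimator therefore errs by at least $c\min(1,N^{-1/2})$ with probability at least $1/4$. Discarding phases of probability at most $0.04$ proves (a).

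*Proof of (b).* Use (A.14) and $\mathcal S=\{t:\pi_t\le n^{-1/2}\}$, so that every choice of phases gives a law in $\mathcal P_n$. Pass to a subsequence along which

$$\nu\to\nu_*<1,\qquad \frac{\sum_t\pi_td_t^2+\pi(\mathcal S)/2}{p+2}\to\iota>0.$$

Take $\alpha=\alpha(0)$ and $\alpha'=\alpha(n^{-1/2}e_1)$. Since $1-q_t\le(1-n^{-1/2})^{n-1}$ outside $\mathcal S$, we have $\sum_{t\in\mathcal S}\pi_tq_t=\pi(\mathcal S)-(1-\nu_*)+o(1)$. Thus (A.15) gives

$$\limsup\mathrm{KL}(\mathbb P_\alpha,\mathbb P_{\alpha'})\le\frac\iota2-\frac{1-\nu_*}{4(p+2)}<\frac\iota2.\tag{A.16}$$

By spherical symmetry, $E[Z\mid U]=0$, so $I_0=E[\sum_t\pi_t\dot f_t(U)^2ZZ^\top]$ for given phases. Because $\sum_{t\in\mathcal S}\pi_t^2\le n^{-1/2}$, the sum $\sum_t\pi_t\dot f_t(u)^2$ converges to $(p+2)\iota$ in mean square over the phases, uniformly in $u$. Also, $E[ZZ^\top]\to\mathrm{Id}/(p+2)$. Hence $I_0\to\iota\,\mathrm{Id}$ in probability under both mixtures.

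Suppose an estimator as in (b) exists. Convergence along every sequence of laws is uniform convergence for each bounded Lipschitz test function, so it passes to mixtures. Then $n^{1/2}\check\phi$ converges to $\mathcal N(0,\iota^{-1}\mathrm{Id})$ under $\mathbb P_\alpha$, and to $\mathcal N(e_1,\iota^{-1}\mathrm{Id})$ under $\mathbb P_{\alpha'}$. The divergence cannot increase on passing to a statistic, and it is jointly lower semicontinuous under weak convergence (Posner, 1975). Therefore $\liminf\mathrm{KL}(\mathbb P_\alpha,\mathbb P_{\alpha'})\ge\iota/2$, contradicting (A.16). ∎

*Proof of Corollary 1.* Under equal allocation, $N=n\{1-(1-1/L)^{n-1}\}\asymp\min(n,n^2/L)$. Thus $N\to\infty$ if and only if $L=o(n^2)$, $N\asymp n$ if and only if $L=O(n)$, and $N/n\to1$ if and only if $L=o(n)$. Theorems 1–3 give the upper bound and the sufficiency statements. Theorem 4 gives the lower bound and the necessity statements. ∎
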